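# A sharp threshold for the local convergence of generalized projection schemes on V-uniformly prox-regular sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X$ be a $p$-uniformly smooth and $q$-uniformly convex Banach space, $1<p\le 2\le q<\infty$. We study the Takahashi–Zembayashi scheme with zero bifunction on a $V$-uniformly prox-regular set, without assuming that the resolvent is everywhere defined. If $q<p^2$, the scheme converges strongly from all starting points near a solution, provided that a linear error bound holds and the relaxation parameters stay away from $0$ and $1$. Alternating generalized projections onto two linearly regular $V$-uniformly prox-regular sets also converge locally in this range. The condition $q<p^2$ is optimal. For every $q\ge p^2$ we construct a norm on $\mathbb R^5$ with these exponents for which alternating generalized projections onto a $V$-uniformly prox-regular surface and a transversal subspace have periodic orbits accumulating at the intersection point. A second example treats continuous relatively nonexpansive self-maps. In a space $L^m$ of dimension at least three, $1<m<\infty$, local convergence holds for all linearly regular pairs of $V$-uniformly prox-regular sets if and only if $\sqrt2<m<4$.

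**Keywords:** $V$-uniformly prox-regular sets; generalized projection; relatively nonexpansive mappings; alternating projections; transversality; periodic orbits

**Mathematics Subject Classification:** 49J53, 47J25, 46B20

## 1. Introduction

Let $X$ be a uniformly convex and uniformly smooth real Banach space with normalized duality mapping $J$, and put
$$V(w;y)=\|w\|^2-2\langle w,y\rangle+\|y\|^2,\qquad w\in X^*,\ y\in X.$$
Given a closed set $K$, a bifunction $f$, a mapping $S$ and $\theta\ge0$, consider the problem
$$\text{find }\bar x\in K\text{ with }S\bar x=\bar x\ \text{ and }\ f(\bar x,y)+\theta V(J\bar x;y)\ge0\ \text{ for all }y\in K. \tag{1.1}$$

For convex $K$ and $\theta=0$, Takahashi and Zembayashi [19] approximated solutions by alternating a Mann step for $S$ with the resolvent of $f$. Bounkhel [6] carried this scheme over to $V$-uniformly prox-regular (*V-u.p.r.*) sets. He also gave a tangential condition under which two such sets are linearly regular and have a V-u.p.r. intersection.

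The convergence theorems of [6] allow all exponents $p$ of smoothness and $q$ of convexity, but they assume that the resolvent is defined on all of $X$. When $f=0$, this assumption forces $K$ to be convex (Remark 2.6). For a nonconvex $K$ the resolvent is still defined near $K$, where it is the generalized projection $\pi_K$, and the scheme reads
$$x_{n+1}=\pi_K\big(\alpha_nJx_n+(1-\alpha_n)JSx_n\big). \tag{1.2}$$
We ask whether the global assumption can be replaced by starting near a solution.

Three special cases of (1.2) are well known.

1. For convex $K$ it is the iteration of Matsushita and Takahashi [15].
2. For $S=\pi_C\circ J$ and $\alpha_n=0$ it is the method of alternating generalized projections of Alber [1].
3. If, in addition, $X$ is a Hilbert space, it is the method of alternating projections.

In Euclidean spaces, Lewis, Luke and Malick [14] proved local linear convergence in case 3 for transversal sets, one of which is prox-regular or merely super-regular. Linear regularity suffices when both sets are regular [12], and transversality suffices for arbitrary closed sets [9]. In Banach spaces of power type, Bargetz and Medjic [4] studied Bregman projections onto two subspaces. For nonconvex sets, finite-dimensional Bregman methods are studied in [13, 16], the latter alternating left and right projections. We know of no earlier result that decides the local convergence of (1.2) on V-u.p.r. sets.

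We show that the answer changes at $q=p^2$.

* If $q<p^2$, then (1.2) converges locally under a linear error bound and the usual restrictions on $\alpha_n$. This covers alternating generalized projections under the tangential condition of [6] (Theorem 3.1).
* For every $q\ge p^2$, local convergence fails in some finite-dimensional space with these exponents. It fails for alternating generalized projections under the tangential condition, even if one set is a subspace (Theorem 4.3). It also fails for continuous relatively nonexpansive self-maps with a linear error bound, for any prescribed constant $\alpha_n=\alpha\in(0,1)$ (Theorem 4.4).
* In $L^m$ of dimension at least three, local convergence holds for all linearly regular V-u.p.r. pairs exactly when $\sqrt2<m<4$ (Theorem 5.1).

The threshold is due to nonconvexity: for convex sets no relation between $p$ and $q$ is needed (Remark 3.2).

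Section 2 collects the tools and Section 3 proves convergence. Section 4 contains the two examples for general exponents, and Section 5 treats $L^m$.

## 2. Preliminaries

Throughout, $1<p\le2\le q<\infty$, the conjugate exponents are $p'$ and $q'$, and $X$ is $p$-uniformly smooth and $q$-uniformly convex, with closed unit ball $\mathbb B$. Thus $X^*$ is $p'$-uniformly convex and $J$ is a homeomorphism. We do not use the $V$-proximal trustworthiness assumed in [6].

We write $A\lesssim B$ if $A\le cB$ with $c$ independent of the variables under discussion, and $A\asymp B$ if also $B\lesssim A$. The distance to $K$ is $d_K$, and $T_K(x)$ is the contingent cone.

**Definition 2.1** (see [6, 7]). Let $K,C\subset X$ be nonempty and closed.

* We put $d_K^V(w)=\inf_{y\in K}V(w;y)$, and $\pi_K(w)$ is the set of minimizers. A singleton is identified with its element.
* $N^\pi(K;x)$ is the set of $\nu\in X^*$ for which there is $c>0$ with $\langle\nu,y-x\rangle\le cV(Jx;y)$ for all $y\in K$.
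* $K$ is *V-u.p.r. with constant* $r>0$ if
$$\langle\nu,y-x\rangle\le\frac{\|\nu\|}{2r}V(Jx;y)\qquad(x,y\in K,\ \nu\in N^\pi(K;x)).$$
* $S:K\to X$ is *relatively nonexpansive* if its fixed-point set $F$ is nonempty, $V(JSx;u)\le V(Jx;u)$ for $x\in K$ and $u\in F$, and $F$ contains every point of $K$ that is the weak limit of a sequence $x_n\in K$ with $\|x_n-Sx_n\|\to0$. In particular, $F$ is closed.
* $K$ and $C$ are *linearly regular* at $\bar z\in K\cap C$ if $d_{K\cap C}\lesssim d_K+d_C$ near $\bar z$.
* $K$ and $C$ satisfy the *tangential condition* at $\bar z$ if, for some $\beta>0$ and all $x\in K$, $y\in C$ near $\bar z$,
$$\beta\mathbb B\subset T_K(x)\cap\mathbb B-T_C(y)\cap\mathbb B. \tag{2.1}$$

Closed convex sets are V-u.p.r. with every constant.

We recall some consequences of the Xu–Roach inequalities; see [20] and [4, Proposition 2.9]. A norm is $q$-uniformly convex if and only if, on bounded sets,
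$$\tfrac12\|x\|^2+\tfrac12\|y\|^2-\big\|\tfrac{x+y}2\big\|^2\gtrsim\|x-y\|^q. \tag{2.2}$$
On bounded subsets of $X$ and $X^*$,
$$\|x-y\|^q\lesssim V(Jx;y)\lesssim\|x-y\|^p,\qquad \|w-Jy\|^{p'}\lesssim V(w;y). \tag{2.3}$$
The last estimate is the first one applied in $X^*$. We also use $V(w;y)\ge(\|w\|-\|y\|)^2$ and the identity
$$V(w;y)=V(w;z)+V(Jz;y)-2\langle w-Jz,y-z\rangle. \tag{2.4}$$
It shows that $w-Jz\in N^\pi(K;z)$ whenever $z\in\pi_K(w)$.

The next lemma is a local form of [6, Lemma 2.15] in which the loss due to nonconvexity has higher order.

**Lemma 2.2.** *Let $K$ be V-u.p.r. with constant $r$, and let $M>0$. There are $\eta,L>0$ with the following property. If $\|w\|\le M$, $u\in K$ and $V(w;u)\le\eta$, then $\pi_K(w)$ is a single point $z$, and*
$$V(Jz;u)+\tfrac12V(w;z)\le V(w;u)+L\,V(w;u)^p. \tag{2.5}$$

*Proof.* By (2.3), choose $\eta\le1$ so that $\|w'\|\le M+1$ and $V(w';y)\le2\eta$ imply $\|w'-Jy\|\le r/2$.

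The function $h(w')=\sup_{y\in K}(2\langle w',y\rangle-\|y\|^2)$ is convex and continuous on the reflexive space $X^*$. It is therefore Fréchet differentiable on a dense set [17]. An $\varepsilon$-maximizer $y$ at $w'$ satisfies $2\langle v,y\rangle\le h(w'+v)-h(w')+\varepsilon$ for all $v$. So at a point of differentiability every maximizing sequence converges to $h'(w')/2$, and $\pi_K(w')\ne\emptyset$.

Take $w_k\to w$ and $z_k\in\pi_K(w_k)$. For large $k$, the normal $w_k-Jz_k$ has norm at most $r/2$. Adding the V-u.p.r. inequalities at $z_k$ and $z_l$ gives
$$\langle w_k-w_l,z_k-z_l\rangle\ge\tfrac12\langle Jz_k-Jz_l,z_k-z_l\rangle\gtrsim\|z_k-z_l\|^q.$$
Hence $z_k$ converges to some $z\in\pi_K(w)$. Put $\nu=w-Jz$. By (2.4),
$$V(w;z)+\Big(1-\frac{\|\nu\|}r\Big)V(Jz;y)\le V(w;y)\qquad(y\in K).$$
Since $\|\nu\|\le r/2$, the point $z$ is unique and $V(Jz;u)\le2V(w;u)$. Finally, $\|\nu\|\lesssim V(w;z)^{1/p'}$, so Young's inequality gives
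$$\frac{\|\nu\|}rV(Jz;u)\le\tfrac12V(w;z)+L\,V(w;u)^p.\qquad\square$$

The following is [6, Proposition 2.8]. We include the standard variational proof, which needs no trustworthiness.

**Lemma 2.3.** *The tangential condition at $\bar z$ implies linear regularity at $\bar z$.*

*Proof.* Let $x\in K$ and $y\in C$ be near $\bar z$. Ekeland's principle gives $(\hat x,\hat y)\in K\times C$ with $\|\hat x-x\|+\|\hat y-y\|\le4\|x-y\|/\beta$ that minimizes
$$(x',y')\mapsto\|x'-y'\|+\tfrac\beta4\big(\|x'-\hat x\|+\|y'-\hat y\|\big)$$
on $K\times C$. Suppose that $\hat x\ne\hat y$, and let $\nu$ be the derivative of the norm at $\hat x-\hat y$. Varying one point at a time, we get $\nu\ge-\beta/4$ on $T_K(\hat x)\cap\mathbb B$ and $\nu\le\beta/4$ on $T_C(\hat y)\cap\mathbb B$. Since $\|\nu\|=1$, this contradicts (2.1).

Thus $d_{K\cap C}(x)\le4\|x-y\|/\beta$. Apply this to almost nearest points, in $K$ and in $C$, of a given point near $\bar z$. $\square$

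Our examples are checked by an analogue of Federer's criterion for positive reach [11].

**Lemma 2.4.** *Let $\Omega\subset\mathbb R^k$ be compact and convex, and let $a:\Omega\to X$ be $C^1$ with*
$$\|a(\xi')-a(\xi)-a'(\xi)(\xi'-\xi)\|\le\frac1{2r}V(Ja(\xi);a(\xi'))\qquad(\xi,\xi'\in\Omega).$$
*Then $K=a(\Omega)$ is V-u.p.r. with constant $r$. Moreover, $\pi_K(Ja(\xi)+\nu)=a(\xi)$ whenever $\nu\circ a'(\xi)=0$ and $\|\nu\|<r$.*

*Proof.* Let $\nu\in N^\pi(K;a(\xi))$. Testing its definition at $a(\xi+t(\xi'-\xi))$ and letting $t\downarrow0$ gives $\langle\nu,a'(\xi)(\xi'-\xi)\rangle\le0$, by (2.3). For any $\nu$ satisfying this inequality, the hypothesis yields
$$\langle\nu,a(\xi')-a(\xi)\rangle\le\frac{\|\nu\|}{2r}V(Ja(\xi);a(\xi')).$$
This proves the first assertion and, with (2.4), the second. $\square$

**Remark 2.5.** Dilating $K$ by a factor $\lambda>0$ multiplies its constant by $\lambda$, and (1.2) commutes with dilations. So the constant $r$ in each example below can be made as large as we wish.

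**Remark 2.6.** For $f=0$, the resolvent of [6] is
$$T_{t,\theta}(u)=\{z\in K:\langle Ju-Jz,y-z\rangle\le t\theta V(Jz;y)\text{ for all }y\in K\},$$
and hypothesis (H5) there, with monotonicity ratio $0$, reads $t\theta<1/2$. By (2.4), $T_{t,\theta}(u)\subset\pi_K(Ju)$. Conversely, if $K$ is V-u.p.r., then $z\in\pi_K(Ju)$ lies in $T_{t,\theta}(u)$ once $\|Ju-Jz\|\le2t\theta r$. So for fixed $t,\theta>0$ the scheme of [6] is (1.2) near a solution.

For $z\in T_{t,\theta}(u)$ and $z'\in T_{t,\theta}(u')$ we have
$$(1-2t\theta)\langle Jz-Jz',z-z'\rangle\le\langle Ju-Ju',z-z'\rangle.$$
If $\operatorname{dom}T_{t,\theta}=X$, then $T_{t,\theta}\circ J^{-1}$ is monotone, continuous and everywhere defined, hence maximal monotone. Its range is $K$, and the closure of such a range is convex [18]. Thus $K$ is convex. In particular, our examples lie outside the hypotheses of the convergence theorems of [6].

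## 3. Convergence results

**Theorem 3.1.** *Assume that $q<p^2$. Let $K$ be V-u.p.r., let $0<\lambda\le1/2$, and suppose that one of the following holds.*

*(a) $S:K\to X$ is relatively nonexpansive with fixed-point set $F\ni\bar z$, the error bound $d_F(x)\lesssim\|x-Sx\|$ holds for $x\in K$ near $\bar z$, and $\alpha_n\in[\lambda,1-\lambda]$.*

*(b) $C$ is V-u.p.r., $K$ and $C$ are linearly regular at $\bar z\in F:=K\cap C$, $S=\pi_C\circ J$, and $\alpha_n\in[0,1-\lambda]$.*

*Then, for every $x_0\in K$ close enough to $\bar z$, the sequence (1.2) is well defined and converges strongly to some $\bar x\in F$, and $\sum_n\|Jx_{n+1}-Jx_n\|<\infty$. The convergence is linear if $p=q=2$. Otherwise,*
$$\|Jx_n-J\bar x\|=O\Big(n^{-\frac{p^2-q}{p(q-p)}}\Big).$$

By Lemma 2.3, case (b) applies under the tangential condition.

*Proof.* In case (b), $S$ is defined near $\bar z$ by Lemma 2.2, and $d_F(x)\lesssim d_C(x)\le\|x-Sx\|$ for $x\in K$ near $\bar z$. So the error bound holds in both cases.

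We first study one step. Let $x\in K$ be near $\bar z$, and put $w=\alpha Jx+(1-\alpha)JSx$, where $\alpha$ is the current parameter. Let $u\in F$ be such that $V(Jx;u)$ is small. All points below then lie in a fixed bounded set. We claim that
$$V(w;u)\le V(Jx;u)-e+L\,V(Jx;u)^p, \tag{3.1}$$
where $e$ does not depend on $u$ and
$$e\gtrsim\|x-Sx\|^q+\|w-Jx\|^{p'}. \tag{3.2}$$

In case (a), put $v=J^{-1}w$ and $e=\alpha V(Jx;v)+(1-\alpha)V(JSx;v)$. Expansion gives
$$V(w;u)=\alpha V(Jx;u)+(1-\alpha)V(JSx;u)-e,$$
which proves (3.1). By (2.3), $e\gtrsim\|x-v\|^q+\|Sx-v\|^q+\|Jx-w\|^{p'}$, which proves (3.2).

In case (b), put $e=\frac\lambda2V(Jx;Sx)$. Then (3.1) follows from the convexity of $V(\cdot\,;u)$ and Lemma 2.2 for $C$, and (3.2) follows from (2.3).

By (3.1), Lemma 2.2 applies to $K$ and $w$, so $x^+=\pi_K(w)$ is well defined. Put
$$d=d_F^V(Jx),\qquad d^+=d_F^V(Jx^+),\qquad E=e+\tfrac12V(w;x^+).$$
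Combining (2.5) with (3.1) and letting $V(Jx;u)\downarrow d$, we obtain
$$d^+\le d-E+L'd^p \tag{3.3}$$
for a constant $L'$. By (3.2), the error bound and (2.3),
$$E\gtrsim d_F(x)^q\gtrsim d^{q/p},\qquad E\gtrsim\|Jx^+-Jx\|^{p'}.$$
Since $q/p<p$, the last term of (3.3) is at most $E/2$ for small $d$. Hence there is $\delta>0$ such that, for $x\in K\cap(\bar z+\delta\mathbb B)$,
$$d-d^+\gtrsim d^{q/p}+\|Jx^+-Jx\|^{p'}. \tag{3.4}$$

We finish with the summation device familiar from Łojasiewicz-type arguments [2]. Put $\gamma=1-q/p^2\in(0,1)$. If $d>0$, then (3.4) and concavity give
$$\|Jx^+-Jx\|\lesssim(d-d^+)^{1-1/p}\lesssim(d-d^+)\,d^{\gamma-1}\lesssim d^\gamma-(d^+)^\gamma. \tag{3.5}$$
If $d=0$, then $x^+=x$ by (3.4).

Put $d_n=d^V_F(Jx_n)$. As long as $x_0,\dots,x_n$ lie in $\bar z+\delta\mathbb B$, summing (3.5) gives $\|Jx_{n+1}-Jx_0\|\lesssim d_0^\gamma$, uniformly in $n$. Since $J$ is a homeomorphism, induction shows that all iterates stay in this ball when $x_0$ is close enough to $\bar z$.

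The series therefore converges, $x_n$ tends to some $\bar x$, and $\|Jx_n-J\bar x\|\lesssim d_n^\gamma$. By (3.4), $d_{n+1}\le d_n-cd_n^{q/p}$ for some $c>0$. Thus $d_n$ decays geometrically if $p=q$, and $d_n=O(n^{-p/(q-p)})$ otherwise. This gives the rates. Finally, $d_F(x_n)^q\lesssim d_n\to0$, so $\bar x\in F$. $\square$

**Remark 3.2.** Suppose that $K$ is convex, and in case (b) that $C$ is convex too. Then the estimates hold with $L=L'=0$, and $V(Jx_n;u)$ is nonincreasing for each $u\in F$. Taking $u=\bar z$ keeps the iterates near $\bar z$, and (3.3) gives $d_n\to0$. Since $\|x_k-x_n\|^q\lesssim d_n$ for $k\ge n$, local strong convergence holds for all $p$ and $q$.

## 4. Nonconvergence for $q\ge p^2$

We prescribe part of a unit sphere together with its normals, and then extend these data to a norm. In this section $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are Euclidean.

Prescribing tangent hyperplanes of smooth convex bodies is studied in [3], and combining the two moduli in one norm is studied in [10]. We need both at once, and use the proximal average [5] for this purpose.

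**Lemma 4.1.** *Let $(a_i,\nu_i)_{i\in I}$ be a bounded family in $\mathbb R^l\times\mathbb R^l$ such that, for all $i,k\in I$, $\langle\nu_i,a_k\rangle\ge1/2$ and*
$$\langle\nu_i,a_i-a_k\rangle\gtrsim|a_i-a_k|^q+|\nu_i-\nu_k|^{p'}. \tag{4.1}$$
*Then $\mathbb R^l$ has a $p$-uniformly smooth and $q$-uniformly convex norm with $\|a_i\|=1$ and $Ja_i=\nu_i/\langle\nu_i,a_i\rangle$ for all $i$.*

*Proof.* Put $a_i^*=\nu_i/\langle\nu_i,a_i\rangle$. By (4.1),
$$\langle\nu_i,a_i\rangle-\langle\nu_k,a_k\rangle\le\langle\nu_i-\nu_k,a_i\rangle.$$
Together with the symmetric inequality, this gives $|a_i^*-a_k^*|\lesssim|\nu_i-\nu_k|$. Hence $t_{ik}=\langle a_i^*,a_k\rangle$ lies in $(0,1]$ and
$$1-t_{ik}\gtrsim|a_i-a_k|^q+|a_i^*-a_k^*|^{p'}. \tag{4.2}$$

For $\varepsilon>0$ define
$$A_1(x)=\sup_i\big(|\langle a_i^*,x\rangle|^q+\varepsilon|x-\langle a_i^*,x\rangle a_i|^q\big)^{1/q}.$$
The norms under the supremum are uniformly equivalent to $|\cdot|$. Each satisfies Clarkson's inequality with exponent $q$, because Euclidean norms do. Consequently,
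$$A_1\big(\tfrac{x+y}2\big)^q+c|x-y|^q\le\tfrac12A_1(x)^q+\tfrac12A_1(y)^q$$
for some $c>0$, so $A_1$ is $q$-uniformly convex.

By (4.2), $|a_k-t_{ik}a_i|^q\lesssim1-t_{ik}$, while $t_{ik}^q\le t_{ik}$. Thus $A_1(a_k)\le1$ for all $k$ if $\varepsilon$ is small. The dual norm satisfies $A_1^*(a_k^*)\le1$ by definition.

Exchanging the roles of $a_i$ and $a_i^*$ gives a norm $A_2$ whose dual is $p'$-uniformly convex, with $A_2(a_k)\le1$ and $A_2^*(a_k^*)\le1$. Define a norm by
$$\|x\|^2=\min_v\Big(\tfrac12A_1(x+v)^2+\tfrac12A_2(x-v)^2+|v|^2\Big).$$
Then $\frac12\|\cdot\|^2$ is the proximal average of $\frac12A_1^2$ and $\frac12A_2^2$. The conjugate of a proximal average is the proximal average of the conjugates [5]. So the dual norm is given by the same formula with $A_1^*$ and $A_2^*$.

Taking $v=0$ gives $\|a_k\|\le1$ and $\|a_k^*\|_*\le1$. Both are equalities, since $\langle a_k^*,a_k\rangle=1$.

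Let $x,y$ range over a bounded set, with minimizers $v_x,v_y$, which are also bounded. Use $(v_x+v_y)/2$ in the formula for the midpoint, and apply (2.2) to $A_1$. This gives
$$\tfrac12\|x\|^2+\tfrac12\|y\|^2-\big\|\tfrac{x+y}2\big\|^2\gtrsim|x-y+v_x-v_y|^q+|v_x-v_y|^2\gtrsim|x-y|^q.$$
Thus the norm is $q$-uniformly convex. The same argument with $A_2^*$ shows that its dual is $p'$-uniformly convex. So the norm is $p$-uniformly smooth, and $Ja_k=a_k^*$. $\square$

For a differentiable map $H$, write
$$R_H(\xi,\xi')=H(\xi')-H(\xi)-H'(\xi)(\xi'-\xi).$$
For $m>1$, put $\Phi_m(\xi)=|\xi|^m/m$ and $D_m=R_{\Phi_m}$.

**Lemma 4.2.** *Let $H$ be a map between Euclidean spaces that is $C^2$ off the origin and positively homogeneous of degree $\gamma>0$. Write $\Sigma=|\xi|+|\xi'|$. Then, for $\Sigma>0$:*

*(i) $D_m(\xi,\xi')\asymp\Sigma^{m-2}|\xi-\xi'|^2$, and $|R_H|\lesssim D_m$ if $\gamma=m$;*

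*(ii) $|H(\xi)-H(\xi')|\lesssim\Sigma^{\gamma-1}|\xi-\xi'|$;*

*(iii) on bounded sets, $|\xi-\xi'|^q\lesssim D_m(\xi,\xi')$ if $m\le q$, and $|H(\xi)-H(\xi')|^{p'}\lesssim D_m(\xi,\xi')$ if $m\le\gamma p'$.*

*Proof.* For (i) and (ii), homogeneity lets us assume that $\Sigma=1$. If $|\xi-\xi'|\ge1/2$, use compactness and the strict convexity of $\Phi_m$. Otherwise the segment $[\xi,\xi']$ lies in $\{1/4\le|\cdot|\le1\}$. There the Hessian of $\Phi_m$ is positive definite, and Taylor's formula applies. Part (iii) follows from (i) and (ii), because $|\xi-\xi'|\le\Sigma$ and $p',q\ge2$. $\square$

We can now give the main example. Its orbits circle the intersection point, and the curvature of $K$ returns exactly what the two projections dissipate.

**Theorem 4.3.** *Let $q\ge p^2$. There are a $p$-uniformly smooth and $q$-uniformly convex norm on $\mathbb R^5$, a compact V-u.p.r. set $K$ and a linear subspace $C$ with the following properties.*

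*(1) $K\cap C=\{\bar z\}$, and the tangential condition holds at $\bar z$.*

*(2) For all large $k$, the iteration $x_{n+1}=\pi_K(J\pi_C(Jx_n))$ has an orbit of minimal period $2^k$ in $K\setminus C$, along which all projections are single-valued.*

*(3) These orbits converge uniformly to $\bar z$ as $k\to\infty$.*

*Proof.* **Step 1: the surface.** Identify $\mathbb R^5$ with $\mathbb C\times\mathbb C\times\mathbb R$. Write $D=D_p$ and
$$j(\xi)=\nabla\Phi_p(\xi)=|\xi|^{p-2}\xi,\qquad\psi(\xi)=i|\xi|^{p-1}\xi,\qquad N(\xi)=1+|\xi|^p/p'.$$
For $|\xi|\le\rho$ and $|\mu|\le\rho^{p-1}$, with $\rho$ small, put
$$a(\xi)=\big(\xi,\ \psi(\xi),\ 1-\Phi_p(\xi)\big),\qquad\nu(\xi,\mu)=\big(j(\xi)-\psi'(\xi)^{T}\mu,\ \mu,\ 1\big),$$
and $\nu(\xi)=\nu(\xi,j(\xi))$. Derivatives and transposes are taken over $\mathbb R$.

By Lemma 4.2(i), $|R_\psi|\lesssim D$. For small $\rho$, therefore,
$$\langle\nu(\xi,\mu),a(\xi)-a(\xi')\rangle=D(\xi,\xi')-\langle\mu,R_\psi(\xi,\xi')\rangle\ge\tfrac12D(\xi,\xi'). \tag{4.3}$$
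Euler's identity $\psi'(\xi)\xi=p\psi(\xi)$ gives
$$\langle\nu(\xi,\mu),a(\xi)\rangle=N(\xi)-(p-1)\langle\mu,\psi(\xi)\rangle. \tag{4.4}$$
In particular, $\langle\nu(\xi),a(\xi)\rangle=N(\xi)$, since $j(\xi)\perp\psi(\xi)$. We also have
$$|\nu(\xi,\mu)-\nu(\xi',\mu')|\lesssim|j(\xi)-j(\xi')|+|\psi'(\xi)-\psi'(\xi')|+|\mu-\mu'|, \tag{4.5}$$
where $j$ and $\psi'$ are homogeneous of degree $p-1$.

**Step 2: the circles.** For $k\ge k_0$, with $k_0$ large, put
$$\varphi_k=\frac{2\pi}{2^k},\qquad g_k=\varphi_k^{1/(p-1)^2},\qquad\varepsilon_k=\frac{p-1}2\,g_k^{2p-1}\sin\varphi_k.$$
Then $g_{k+1}\le g_k/2$ and $\varepsilon_k\asymp g_k^{p^2}$. For $|\zeta|=g_k$, define
$$\hat\zeta=e^{-i\varphi_k}\zeta,\qquad b(\zeta)=\big(0,\ \zeta,\ 1-\Phi_p(\zeta)-\varepsilon_k\big),\qquad\tilde\nu(\zeta)=\nu(\hat\zeta,j(\zeta)).$$
Since $\langle j(\zeta),\psi(\hat\zeta)\rangle=g_k^{2p-1}\sin\varphi_k$, formula (4.4) and direct computation give
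$$\langle\tilde\nu(\zeta),a(\hat\zeta)\rangle=N(\zeta)-2\varepsilon_k,\qquad\langle\tilde\nu(\zeta),b(\zeta)\rangle=N(\zeta)-\varepsilon_k.$$
For $|\xi|\le\rho$, $|\zeta|=g_k$ and $|\zeta'|=g_l$, we obtain
$$\langle\tilde\nu(\zeta),b(\zeta)-a(\xi)\rangle\ge\varepsilon_k+\tfrac12D(\hat\zeta,\xi), \tag{4.6}$$
$$\langle\nu(\xi),a(\xi)-b(\zeta)\rangle=\varepsilon_k+D(\xi,\zeta), \tag{4.7}$$
$$\langle\tilde\nu(\zeta),b(\zeta)-b(\zeta')\rangle=D(\zeta,\zeta')+\varepsilon_l-\varepsilon_k. \tag{4.8}$$
Here (4.6) uses (4.3), and the two identities follow from the definitions.

**Step 3: the norm.** We apply Lemma 4.1 to all the pairs $(a(\xi),\nu(\xi))$ and $(b(\zeta),\tilde\nu(\zeta))$. All these vectors are close to $(0,0,1)$, so only (4.1) needs checking.

*Two points of the surface.* Use (4.3), (4.5) and Lemma 4.2(iii).

*Two points of one circle.* Use (4.8), (4.5) and Lemma 4.2(iii), noting that $D(\hat\zeta,\hat\zeta')=D(\zeta,\zeta')$.

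*Points of different circles.* Let $g$ be the larger radius. Then $|\zeta-\zeta'|\ge g/2$, so (4.8) is $\gtrsim g^p$ when $k_0$ is large. The right side of (4.1) is $\lesssim g^q+g^{(p-1)p'}\lesssim g^p$.

*One point of each kind.* Let $\omega\in\{\zeta,\hat\zeta\}$. By (4.5) and Lemma 4.2(ii),
$$|a(\omega)-b(\zeta)|^q+|\nu(\omega)-\tilde\nu(\zeta)|^{p'}\lesssim g_k^q+(g_k^{p-1}\varphi_k)^{p'}=g_k^q+g_k^{p^2}\lesssim\varepsilon_k.$$
This is the only use of $q\ge p^2$. The triangle inequality through $(a(\omega),\nu(\omega))$ now gives
$$|a(\xi)-b(\zeta)|^q+|\nu(\xi)-\tilde\nu(\zeta)|^{p'}\lesssim\varepsilon_k+D(\xi,\omega).$$
Since $D(\xi,\omega)\asymp D(\omega,\xi)$, inequalities (4.6) and (4.7) prove (4.1) in both orders.

We obtain a norm for which all $a(\xi)$ and $b(\zeta)$ are unit vectors and
$$Ja(\xi)=\frac{\nu(\xi)}{N(\xi)},\qquad Jb(\zeta)=\frac{\tilde\nu(\zeta)}{N(\zeta)-\varepsilon_k}.$$

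**Step 4: the sets.** Put $K=\{a(\xi):|\xi|\le\rho\}$ and $C=\{0\}\times\mathbb C\times\mathbb R$. They meet only at $\bar z=(0,0,1)$. By (4.3),
$$V(Ja(\xi);a(\xi'))=\frac2{N(\xi)}\langle\nu(\xi),a(\xi)-a(\xi')\rangle\gtrsim D(\xi,\xi').$$
Also $R_a=(0,R_\psi,-D)$ has norm $\lesssim D$. So $K$ is V-u.p.r. by Lemma 2.4.

Let $|\xi|<\rho$ and let $v\in\mathbb R^5$ have first component $h\in\mathbb C$. Then $a'(\xi)h\in T_K(a(\xi))$ and $a'(\xi)h-v\in C$, and both vectors have norm $\lesssim\|v\|$. This proves (2.1).

**Step 5: the orbits.** Let $|\zeta|=g_k$, and put
$$y=\Big(1-\frac{\varepsilon_k}{N(\zeta)}\Big)b(\zeta)\in C,\qquad\text{so that}\quad Jy=\frac{\tilde\nu(\zeta)}{N(\zeta)}.$$
The vectors $\nu(\zeta)$ and $\tilde\nu(\zeta)$ differ only in their first component. Thus $Ja(\zeta)-Jy$ annihilates $C$, and (2.4) gives $\pi_C(Ja(\zeta))=y$.

Since $K$ lies on the unit sphere, $\pi_K(Jy)$ is the set of maximizers of $\tilde\nu(\zeta)$ on $K$. By (4.3), it is the single point $a(\hat\zeta)$. The orbit of $a(\zeta)$ is therefore
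$$x_n=a(e^{-in\varphi_k}\zeta),$$
which proves (2) and (3). $\square$

The mapping $S$ in the convergence theorems of [6] sends $K$ into itself. The threshold is the same for such mappings.

**Theorem 4.4.** *Let $q\ge p^2$ and $\alpha\in(0,1)$. There are a $p$-uniformly smooth and $q$-uniformly convex norm on $\mathbb R^4$, a compact V-u.p.r. set $K$ and a continuous relatively nonexpansive $S:K\to K$ with the following properties.*

*(1) $S$ has a single fixed point $\bar z$, and $\|x-\bar z\|\lesssim\|x-Sx\|$ on $K$.*

*(2) There are starting points arbitrarily close to $\bar z$ for which (1.2), with $\alpha_n=\alpha$, is well defined, does not converge, and stays at a positive distance from $\bar z$.*

*Proof.* **Step 1: the norm and the set.** Define $\Lambda>\Lambda_0>1$ by
$$\Lambda^{q-1}=\frac{1+\alpha}{1-\alpha},\qquad\Lambda_0^{q-1}=1+\alpha.$$
For a constant $\kappa>0$, put
$$\mu(t)=\kappa|t|^{q/p'},\qquad N(s,t)=1+(1-\mu(t))\frac{s^p}{p'}+\frac{|t|^q}{q'}.$$
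The condition $q\ge p^2$ says that $p+q/p'\le q$. Hence we can fix $\kappa$ so large that, for $0\le s\le1$ and $|t|\le\Lambda_0s$,
$$N(s,\Lambda s)-N(s,t)\le\Lambda^qs^q-\frac\kappa{p'}\big(\Lambda^{q/p'}-\Lambda_0^{q/p'}\big)s^{p+q/p'}\le0. \tag{4.9}$$
Let $\Omega=[0,\rho]\times[-\Lambda\rho,\Lambda\rho]$. For small $\rho$, we have $\mu\le1/2$ on $\Omega$, and $s\mapsto N(s,\Lambda s)$ is increasing on $[0,\rho]$. On $\Omega$, define
$$a(s,t)=\big(s,\ t,\ \Phi_p(s),\ 1-\Phi_p(s)-\Phi_q(t)\big),$$
$$\nu(s,t)=\big((1-\mu(t))\Phi_p'(s),\ \Phi_q'(t),\ \mu(t),\ 1\big).$$
Then $\langle\nu,a\rangle=N$, and
$$\langle\nu(s,t),a(s,t)-a(s',t')\rangle=(1-\mu(t))D_p(s,s')+D_q(t,t'). \tag{4.10}$$

Apply Lemma 4.2(iii) to $\Phi_p'$ with $m=p$, and to $\Phi_q'$ and $\mu$ with $m=q$. It shows that (4.1) holds. For small $\rho$, Lemma 4.1 gives a norm with $\|a\|=1$ and $Ja=\nu/N$.

The remainder $R_a$ equals $(0,0,D_p,-D_p-D_q)$. By (4.10) and Lemma 2.4, $K=a(\Omega)$ is V-u.p.r. With $\bar z=a(0,0)$, we have
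$$V(Ja(s,t);\bar z)=2-\frac2{N(s,t)}. \tag{4.11}$$

**Step 2: the mapping.** For $s>0$, put $\tau=(|t|/s)^{q-1}$. Let $\chi\in[0,1]$ be a continuous function of $\tau$, equal to $1$ for $|\tau-1|\le\alpha/2$ and to $0$ for $|\tau-1|\ge\alpha$. Put $\chi=0$ when $s=0$. Define
$$Sa(s,t)=a\big(\chi s,\ -\chi\Lambda s\operatorname{sgn}t\big).$$
This is a continuous self-map of $K$.

If $\chi=0$, then $Sa(s,t)=\bar z$. If $\chi>0$, then (4.9) gives
$$N(\chi s,\chi\Lambda s)\le N(s,\Lambda s)\le N(s,t).$$
In that case $|t|\asymp s$, and the second coordinates of $x=a(s,t)$ and $Sx$ have opposite signs. So $\|x-Sx\|\gtrsim|t|\gtrsim\|x-\bar z\|$. These facts and (4.11) prove (1) and show that $S$ is relatively nonexpansive.

**Step 3: the orbits.** Let $x=a(s,t)$ with $s>0$ and $|\tau-1|\le\alpha/2$. Put $t_1=-\Lambda s\operatorname{sgn}t$. Then $w=\alpha Jx+(1-\alpha)JSx$ is a positive multiple of
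$$\beta\nu(s,t)+(1-\beta)\nu(s,t_1),$$
where $\beta\in(0,1)$ tends to $\alpha$ as $s\to0$, uniformly in these $t$.

Since $K$ lies on the unit sphere, $\pi_K(w)$ is the set of maximizers of $w$ on $K$. By (4.10), it is the single point $a(s,t^+)$, where
$$\Phi_q'(t^+)=\beta\Phi_q'(t)+(1-\beta)\Phi_q'(t_1)=-s^{q-1}\big[(1-\beta)\Lambda^{q-1}-\beta\tau\big]\operatorname{sgn}t.$$
For $\beta=\alpha$, the bracket equals $1-\alpha(\tau-1)$, which is within $\alpha^2/2$ of $1$. For small $s$ it is therefore within $\alpha/2$ of $1$, and the argument can be repeated from $a(s,t^+)$.

Start from $x_0=a(s,s)$ with $s$ small. Every iterate has first coordinate $s$. The second coordinates alternate in sign and have modulus $\asymp s$. This proves (2). $\square$

## 5. Lebesgue spaces

The space $L^m$ is $p$-uniformly smooth and $q$-uniformly convex with $p=\min\{m,2\}$ and $q=\max\{m,2\}$. For these exponents, $q<p^2$ means $\sqrt2<m<4$. Outside this range, convergence already fails for the usual norm.

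**Theorem 5.1.** *Let $1<m<\infty$, and let $X$ be an $L^m$ space of dimension at least three. Fix $\alpha\in[0,1)$. The following are equivalent.*

*(1) Whenever V-u.p.r. sets $K,C\subset X$ are linearly regular at $\bar z$, the scheme (1.2) with $S=\pi_C\circ J$ and $\alpha_n=\alpha$ converges to a point of $K\cap C$ from every $x_0\in K$ near $\bar z$.*

*(2) $\sqrt2<m<4$.*

*If (2) fails, there are a compact V-u.p.r. arc $K$ and a straight line $C$, linearly regular at their only common point, such that stationary points of (1.2) in $K\setminus C$ accumulate at that point.*

*Proof.* Theorem 3.1 gives (2)$\Rightarrow$(1). Suppose that (2) fails, so that $q\ge p^2$ for the exponents above.

Three disjointly supported unit vectors span an isometric copy of $\ell_m^3$. Generalized projections onto subsets of a subspace depend only on the restriction of the functional to that subspace. So we may take $X=\ell_m^3$, where $(Jx)_i=\|x\|^{2-m}|x_i|^{m-2}x_i$.

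**Step 1: the sets.** Let $\psi(t)=\kappa t^p\sin(\log t)$ and $\psi(0)=0$, where $\kappa$ is a large constant fixed below. Put $K=a([0,\rho])$, with $\rho$ small depending on $\kappa$, where
$$a(t)=(1+t+\psi(t),\ 1+t-\psi(t),\ t),\qquad C=\mathbb R(1,1,0),\qquad\text{if }m\ge4;$$
$$a(t)=(1+t,\ t,\ \psi(t)),\qquad C=(1,0,0)+\mathbb R(0,1,0),\qquad\text{if }m\le\sqrt2.$$
In both cases $a(0)\in C$ and $d_C(a(t))\ge t\gtrsim\|a(t)-a(0)\|$. Hence $K\cap C=\{a(0)\}$, and linear regularity follows from the triangle inequality.

For $x,y$ with norms in $[1,2]$, put $G=\|y\|-\langle Jx,y\rangle/\|x\|\ge0$. Then
$$V(Jx;y)=(\|x\|-\|y\|)^2+2\|x\|G,$$
$$\sum_iD_m(x_i,y_i)=D_m(\|x\|,\|y\|)+\|x\|^{m-1}G.$$
Thus $V(Jx;y)\asymp\sum_iD_m(x_i,y_i)$. Using the first coordinate if $m\ge4$, and the second if $m\le\sqrt2$, we obtain
$$V(Ja(t);a(t'))\gtrsim D_p(t,t').$$
Since $|\psi''|\lesssim\Phi_p''$, Taylor's formula gives $\|R_a(t,t')\|\lesssim D_p(t,t')$. So $K$ is V-u.p.r. by Lemma 2.4.

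**Step 2: an asymptotic formula.** Consider the continuous function
$$h(t)=\langle Ja(t)-JSa(t),a'(t)\rangle.$$
We claim that, as $t\downarrow0$,
$$h(t)=(A+o(1))\,t^{q-1}+(B+o(1))\,|\psi|^{p-2}\psi\,\psi'(t), \tag{5.1}$$
with $A,B>0$ independent of $\kappa$. Write $x=a(t)$ and $y=Sx$.

Let $m\ge4$. Then $Jx-Jy$ annihilates $(1,1,0)$, while $Jy$ annihilates $(1,-1,0)$ and $(0,0,1)$. Therefore
$$h(t)=\|x\|^{2-m}\Big[t^{m-1}+\big((1+t+\psi)^{m-1}-(1+t-\psi)^{m-1}\big)\psi'\Big],$$
and the mean value theorem gives (5.1).

Let $m\le\sqrt2$. Then $y=(1,y_2,0)$ and $(Jy)_2=(Jx)_2$, so $y_2=O(t)$. It follows that $(Jy)_1=1+o(t)$ and $(Jx)_1=1+t+o(t)$. Since
$$h(t)=(Jx)_1-(Jy)_1+(Jx)_3\,\psi'(t),$$
formula (5.1) holds with $A=B=1$.

**Step 3: stationary points.** We have $|\psi|^{p-2}\psi\psi'=\kappa^pt^{p^2-1}W(\log t)$, where
$$W(s)=|\sin s|^{p-2}\sin s\,(p\sin s+\cos s).$$
This periodic function is positive just to the right of $0$ and negative just to the left. Fix $\kappa$ with $B\kappa^p\,|\min W|>A$. Since $t^{q-1}\le t^{p^2-1}$ for $t\le1$, formula (5.1) shows that $h$ takes both signs arbitrarily close to $0$. Hence it has zeros $t_k\downarrow0$.

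At $x=a(t_k)$, the functional $\nu=(1-\alpha)(JSx-Jx)$ annihilates $a'(t_k)$, and it tends to $0$ as $k\to\infty$. For large $k$, Lemma 2.4 gives
$$\pi_K\big(\alpha Jx+(1-\alpha)JSx\big)=\pi_K(Jx+\nu)=x.$$
These are the required stationary points. $\square$

**Remark 5.2.** The pairs in Theorem 5.1 are linearly regular but do not satisfy (2.1), whereas Theorem 4.3 uses a specially constructed norm and $\alpha_n=0$. We do not know whether the tangential condition restores local convergence for the usual norm of $L^m$ when $m\notin(\sqrt2,4)$.

## References

1. Y. Alber, Metric and generalized projection operators in Banach spaces: properties and applications, In: *Theory and applications of nonlinear operators of accretive and monotone type*, New York: Marcel Dekker, 1996, 15–50.
2. H. Attouch, J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, *Math. Program.*, **116** (2009), 5–16.
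3. D. Azagra, C. Mudarra, Prescribing tangent hyperplanes to $C^{1,1}$ and $C^{1,\omega}$ convex hypersurfaces in Hilbert and superreflexive Banach spaces, *J. Convex Anal.*, **27** (2020).
4. C. Bargetz, E. Medjic, On the rate of convergence of iterated Bregman projections and of the alternating algorithm, 2019, arXiv:1905.00605.
5. H. H. Bauschke, R. Goebel, Y. Lucet, X. Wang, The proximal average: basic theory, *SIAM J. Optim.*, **19** (2008), 766–785.
6. M. Bounkhel, Contributions to the convergence analysis of nonconvex equilibrium problems, *AIMS Math.*, **10** (2025), 21468–21491.
7. M. Bounkhel, M. Bachar, Generalised-prox-regularity in reflexive smooth Banach spaces with smooth dual norm, *J. Math. Anal. Appl.*, **475** (2019), 699–729.
8. M. N. Dao, H. M. Phan, Linear convergence of projection algorithms, 2016, arXiv:1609.00341. (Contains Euclidean counterparts of the estimate (2.5).)
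9. D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis, Transversality and alternating projections for nonconvex sets, *Found. Comput. Math.*, **15** (2015), 1637–1651.
10. Z. Fang, T. Hu, M. Bao, Q. Liu, A martingale proof of simultaneous convex and smooth renorming, 2026, arXiv:2611.30792.
11. H. Federer, Curvature measures, *Trans. Amer. Math. Soc.*, **93** (1959), 418–491.
12. R. Hesse, D. R. Luke, Nonconvex notions of regularity and convergence of fundamental algorithms for feasibility problems, *SIAM J. Optim.*, **23** (2013), 2397–2419.
13. E. Laude, P. Ochs, D. Cremers, Bregman proximal mappings and Bregman–Moreau envelopes under relative prox-regularity, *J. Optim. Theory Appl.*, **184** (2020), 724–761.
14. A. S. Lewis, D. R. Luke, J. Malick, Local linear convergence for alternating and averaged nonconvex projections, *Found. Comput. Math.*, **9** (2009), 485–513.
15. S. Matsushita, W. Takahashi, Weak and strong convergence theorems for relatively nonexpansive mappings in Banach spaces, *Fixed Point Theory Appl.*, **2004** (2004), 37–47.
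16. D. Noll, Alternating Bregman projections and convergence of the EM algorithm, preprint, 2025.
17. R. R. Phelps, *Convex functions, monotone operators and differentiability*, 2 Eds., Berlin: Springer, 1993.
18. R. T. Rockafellar, On the virtual convexity of the domain and range of a nonlinear maximal monotone operator, *Math. Ann.*, **185** (1970), 81–90.
19. W. Takahashi, K. Zembayashi, Strong and weak convergence theorems for equilibrium problems and relatively nonexpansive mappings in Banach spaces, *Nonlinear Anal.*, **70** (2009), 45–57.
20. Z. B. Xu, G. F. Roach, Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces, *J. Math. Anal. Appl.*, **157** (1991), 189–210.
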